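# Loading Deep Graph Convolutions on Quantum Computers: a Gate Complexity and Coarsening Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum graph convolution gives each node an address and block-encodes a power $\hat A^K$ of the normalized adjacency matrix. The standard circuits grow with the degree $k$ and the number of layers $K$. In this work, we ask how small the circuit can be if the addresses are chosen freely. For $k$-regular graphs on $N$ nodes and a fixed small error $\varepsilon$, we determine the answer up to constant factors. It is $\Theta(N)$ gates below a threshold of order $\varepsilon^{-2}$ layers, and $\Theta(N/(k+\sqrt K))$ above it. Past the threshold, deeper and denser convolutions are therefore cheaper to load. The upper bound rests on a regularity lemma in operator norm, valid for every connected weighted graph, whose number of cells is linear in the stable rank.

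## 1 Introduction

The quantum graph convolutional networks of Liao et al. [1] implement message passing by applying a block encoding of $\hat A$ to a register of node addresses. In their analysis of these models, Iosif et al. [2] identify data loading as the obstacle to quantum advantage. With the circuits of [3], the product of qubit number and depth is $\tilde O(Nk)$ per layer.

Two observations in the appendix of [2] suggest a different scaling. First, $\hat A^K$ is itself the normalized adjacency matrix of a graph, so it need not be built layer by layer. Second, the rank of $\hat A$ is at least $N/(k+1)$, a bound that decreases with the degree. Furthermore, the addresses carry no meaning in a graph model. This raises a question: *if we may choose the addresses, is the loading cost governed by $Nk$ or by $N/k$?*

Several lines of work come close to it. On the circuit side, spectral sparsification [4] has been proposed as a preprocessing step [5], but it retains all $N$ nodes. The choice of vertex labels is studied in [6], where a lower bound for every labeling is proved by counting non-isomorphic graphs. On the graph side, coarsening guarantees [7, 8] are stated in terms of an approximation constant of the chosen partition. Weak regularity lemmas [9, 10] work in cut norm and give exponentially many cells. The closest structural result we know is Lemma 3.1 of Kwok et al. [11], which approximates one smooth signal by a step function depending on that signal. A block encoding needs a single partition for all signals.

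In this work, we construct such a partition, turn it into a circuit, and prove matching lower bounds. These also show that both sufficient depth and free addresses are necessary for the saving.

## 2 Preliminaries: The Loading Problem

Let $\tilde A$ be the adjacency matrix with self-loops, $\tilde D=\mathrm{diag}(d_x)$ its degree matrix, and $\hat A=\tilde D^{-1/2}\tilde A\tilde D^{-1/2}$. For a simple $k$-regular graph, $\hat A=(A+I)/(k+1)$. The $K$-layer Quantum Simple Graph Convolution (QSGC) has the cost

$$L(\theta)=-\mathrm{Re}\,\langle\psi_Y|\hat A^K\otimes U(\theta)|\psi_X\rangle, \tag{1}$$

where the unit vectors $\psi_X,\psi_Y$ encode the $N\times C$ feature and label matrices $X,Y$.

An *addressing* is a bijection from the nodes to $\{0,\dots,N-1\}$. A circuit $W$ acts on the address register and on ancillas, and its *block* is the $N\times N$ matrix with entries $\langle 0,x|W|0,y\rangle$. We say that $W$ *loads* $\hat A^K$ with error $\varepsilon$ if its block is within $\varepsilon$ of $\hat A^K$ in operator norm.

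For a partition of the nodes into cells, let $v_a=\sum_{x\in a}d_x$. Let $S$ be the isometry with entries $S_{xa}=\sqrt{d_x/v_a}$ for $x\in a$ and zero otherwise. The projector $\Pi=SS^T$ averages a signal over each cell.

## 3 Gate Complexity and Coarsening Bounds

**Assumptions.** All graphs are connected. Circuits use arbitrary two-qubit gates and any number of ancillas. We write $g(N,k,K,\varepsilon)$ for the number of gates needed to load $\hat A^K$ with error $\varepsilon$ under the best addressing, maximized over simple $k$-regular graphs with at most $N$ nodes. Constants in $\Theta_\varepsilon$ depend only on $\varepsilon$, and all other implied constants are absolute.

**Results.** Our main result answers the question above.

**Theorem 1** *There are constants $\varepsilon_0,c_1,c_2,c_3>0$ such that, for $0<\varepsilon\le\varepsilon_0$, $k\ge3$, $K\ge1$ and $N\ge(kK/\varepsilon)^{c_3}$,*

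$$g(N,k,K,\varepsilon)=\begin{cases}\Theta_\varepsilon(N)&\text{if }K\le c_1\varepsilon^{-2},\\[4pt] \Theta_\varepsilon\!\left(\dfrac{N}{k+\sqrt K}\right)&\text{if }K\ge c_2\varepsilon^{-2}.\end{cases} \tag{2}$$

*If the addressing is prescribed, the worst-case cost is $\Theta_\varepsilon(N)$ for every $K$.*

Thus a constant-factor increase in depth lowers the cost by a factor of order $k$, at a depth that depends on neither $N$ nor $k$. The reason is the following statement. Here $\mathrm{Tr}\,\hat A^{2t}$ is the stable rank of $\hat A^t$.

**Theorem 2** *For every weighted graph and integer $t\ge1$, there is a partition with at most $16000\,\mathrm{Tr}\,\hat A^{2t}$ cells such that*

$$I-\Pi\preceq 110^2\,(I-\hat A^{2t}). \tag{3}$$

*Consequently, $\|\hat A^K-\Pi\hat A^K\Pi\|\le220\sqrt{t/K}$ for every $K\ge1$.*

For a simple $k$-regular graph, $\mathrm{Tr}\,\hat A^2=N/(k+1)$. The case $t=1$ is therefore an approximate converse to the rank bound of [2]: every deep convolution is close to a convolution on $O(N/k)$ merged nodes. It yields the following bound for each individual graph.

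**Theorem 3** *Let $0<\varepsilon<1$ and $t=\lfloor(\varepsilon/440)^2K\rfloor$. Every regular graph, weighted or not, has an addressing under which $\hat A^K$ can be loaded with error $\varepsilon$ using*

$$O\!\left(\varepsilon^{-4}\,\mathrm{Tr}\,\hat A^{2t}+\varepsilon^{-2}\,\mathrm{polylog}(N/\varepsilon)\right) \tag{4}$$

*gates. With a further factor $O(\log(N/\varepsilon))$ in the gate count, $\mathrm{polylog}(N/\varepsilon)$ qubits suffice.*

**Method.** We first show that every Euclidean embedding of the graph can be clustered around $O(\mathrm{Tr}\,\hat A^{2t})$ centers, using radii in the style of Mettu and Plaxton [12]. This controls the total error over all directions. To control the worst direction, we apply a merge-and-split argument to the barrier potential of Batson, Spielman and Srivastava [4]. Related exchange arguments appear in clustering [13] and experimental design [14]. The lower bounds count circuits, as in [3, 6]. Since non-isomorphic graphs can share a circuit here, the work lies in bounding how many do.

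## 4 Note on Training and Dequantization

**Training.** Loading with error $\varepsilon$ changes Eq. 1 by at most $\varepsilon$ for all data and all $\theta$. For the ansätze of [2], each $\partial_\mu U$ is unitary. Every gradient component, and hence its standard deviation, therefore also changes by at most $\varepsilon$.

**Linear graph convolutions.** A convex combination $P(\hat A)=\sum_{p\ge1}a_p\hat A^p$ is again a normalized adjacency matrix [2]. By Theorem 2, its coarsening error is at most $220\sqrt t\sum_pa_pp^{-1/2}$. The proof of Theorem 3 then applies with $K$ replaced by $(\sum_pa_pp^{-1/2})^{-2}$.

**Classical simulation.** Classical evaluation benefits too. With $n$ cells, only the $n\times C$ matrices $S^TX$ and $S^TY$ enter the cost, and the coarse graph of Appendix C has $O(n/\varepsilon^2)$ edges. After preprocessing, one evaluation for a given matrix $U(\theta)$ takes $O(nC/\varepsilon^2+nC^2)$ operations. Preprocessing still reads the whole graph, so we do not remove the input problem or claim a quantum advantage.

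## 5 Discussion and Outlook

We determined the worst-case cost of loading a graph convolution at fixed precision, and located the depth at which it stops being linear in $N$. The constants are large, so the results concern asymptotic scaling rather than shallow networks used in practice.

Further work could sharpen the dependence on $\varepsilon$, where our bounds differ polynomially, and describe the window $c_1<\varepsilon^2K<c_2$. Theorem 2 does not need regularity, which suggests studying the gate complexity of irregular graphs as well.

# APPENDIX

Appendix A fixes notation. We prove Theorem 2 in Appendix B and Theorem 3 in Appendix C. Appendix D gives the lower bounds and completes the proof of Theorem 1. Three helper lemmas are collected in Appendix E.

## A Graph preliminaries

A weighted graph is given by a symmetric nonnegative matrix $\tilde A$ with positive diagonal. The spectrum of $\hat A$ lies in $(-1,1]$. The eigenvalue $1$ is simple, and its eigenvector $(\sqrt{d_x})_x$ is fixed by every $\Pi$. For $p\ge1$, the weights $\tilde D^{1/2}\hat A^p\tilde D^{1/2}$ define a graph with the same degrees and normalized adjacency matrix $\hat A^p$.

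For an embedding $x\mapsto F_x$ in Euclidean space, let $\Phi$ be the matrix with rows $\sqrt{d_x}F_x^T$. The *energy* of $F$ is

$$\mathcal E(F)=\tfrac12\sum_{x,y}\tilde A_{xy}|F_x-F_y|^2=\mathrm{Tr}\,\Phi^T(I-\hat A)\Phi.$$

Given a partition, let $c_a=\sum_{x\in a}d_xF_x/v_a$ and let $[x]$ be the cell of $x$. The *scatter matrix* is

$$M=\sum_xd_x(F_x-c_{[x]})(F_x-c_{[x]})^T=\Phi^T(I-\Pi)\Phi. \tag{5}$$

Replacing the means $c_a$ by other centers can only increase this sum in the positive semidefinite order. Refining the partition can only decrease it.

## B Detailed coarsening calculations

### B.1 Clustering one embedding

**Lemma 4** *Suppose $\hat A\succeq0$ and $r=\mathrm{Tr}\,\hat A$. For every embedding $F$ there is a set $Z$ of at most $4r$ points with $\sum_xd_x\,\mathrm{dist}(F_x,Z)^2\le27\,\mathcal E(F)$.*

*Proof.* Give node $x$ the mass $\mu_x=\hat A_{xx}$, so that the total mass is $r\ge1$. Let $\rho_x$ be the least radius for which the ball $\{y:|F_x-F_y|\le\rho_x\}$ has mass at least $1/4$. The corresponding open ball has mass below $1/4$, and $|\rho_x-\rho_y|\le|F_x-F_y|$.

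Scan the nodes by increasing radius, keeping a node if its ball is disjoint from those already kept. At most $4r$ nodes are kept. Their images form a set $Z$ with $\mathrm{dist}(F_x,Z)\le2\rho_x$ for all $x$. It remains to bound

$$\Sigma:=\sum_xd_x\rho_x^2=\sum_{x,y}\tilde A_{xy}\rho_x\rho_y+\mathcal E(\rho).$$

Call $(x,y)$ *close* if $|F_x-F_y|<\min(\rho_x,\rho_y)$. Since $\hat A\succeq0$, we have $\hat A_{xy}\le\sqrt{\mu_x\mu_y}$, and so

$$\tilde A_{xy}\rho_x\rho_y\le\tfrac12\left(d_x\rho_x^2\mu_y+d_y\rho_y^2\mu_x\right).$$

By the bound on open balls, close pairs contribute at most $\Sigma/4$. For any other pair, the smaller radius is at most $|F_x-F_y|$ and the larger is at most $2|F_x-F_y|$. These pairs contribute at most $4\mathcal E(F)$. Finally, $\mathcal E(\rho)\le\mathcal E(F)$. Hence $\Sigma\le\frac{20}3\mathcal E(F)$, and the clustering cost is at most $4\Sigma\le27\mathcal E(F)$. $\square$

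### B.2 One partition for all directions

For $Q\succ0$, write $|y|_Q^2=y^TQy$ and let $\mathrm{dist}_Q$ be the associated distance.

**Proposition 5** *Let $F$ take values in $\mathbb R^{2m}$. Suppose that for every $Q\succ0$ there is a set $Z$ of at most $m$ points with $\sum_xd_x\,\mathrm{dist}_Q(F_x,Z)^2\le\mathrm{Tr}\,Q$. Then some partition with at most $4000m$ cells has $M\preceq448I$.*

*Proof.* Put $n=4000m$ and $\Psi(M)=\mathrm{Tr}\,(I-M)^{-1}$, which is convex and increasing on $\{M\prec I\}$. We may assume that every partition with at most $n$ cells has $M\ne0$. Each then has a unique $u>\|M\|$ with $\Psi(M/u)=4m$. Choose a partition minimizing $u$. By refining, we may take it to have exactly $n$ cells.

Suppose $u\ge448$. Divide $F$ by $\sqrt u$ and put $\gamma=1/u$. Now $\Psi(M)=4m$, and the hypothesis holds with $\gamma\,\mathrm{Tr}\,Q$ on the right. We construct a partition with at most $n$ cells and $\Psi<4m$, contradicting minimality.

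**Merging two cells.** Let

$$B=(I-M)^{-1},\qquad\tau=\mathrm{Tr}\,B^2,\qquad Q=B^2/\tau+B/\mathrm{Tr}\,B. \tag{6}$$

Then $\mathrm{Tr}(QM)\le\mathrm{Tr}\,Q=2$. With $Z$ from the hypothesis, the triangle inequality gives

$$\sum_av_a\,\mathrm{dist}_Q(c_a,Z)^2\le2\,\mathrm{Tr}(QM)+4\gamma\le8.$$

At least $n/2>m$ cells contribute at most $16/n$ each. Two of them, $a$ and $b$, have the same nearest point in $Z$. Merging them gives the scatter matrix $M'=M+ww^T$, where $w=\sqrt{v_av_b/(v_a+v_b)}\,(c_a-c_b)$ and

$$|w|_Q^2=\min_z\left(v_a|c_a-z|_Q^2+v_b|c_b-z|_Q^2\right)\le32/n.$$

Thus $w^TBw\le128m/n\le1/2$ and $w^TB^2w\le32\tau/n$. Define $B',\tau',Q'$ from $M'$ as in Eq. 6. Lemma 8 gives

$$\Psi(M')\le4m+64\tau/n,\qquad B\preceq B'\preceq2B. \tag{7}$$

Comparing eigenvalues, $\tau'\ge\tau$ and $4m\le\mathrm{Tr}\,B'\le8m$. By Cauchy–Schwarz, $\tau'\ge(\mathrm{Tr}\,B')^2/(2m)\ge2\,\mathrm{Tr}\,B'$. Since $M'=I-B'^{-1}$, we obtain

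$$\mathrm{Tr}(B'^2M')\ge\tau'/2,\qquad\mathrm{Tr}(B'M')\le6m. \tag{8}$$

**Creating a new cell.** Apply the hypothesis to $Q'$, obtaining $Z'$. Assign each node to a nearest point of $Z'$, at cost $d_x\,\mathrm{dist}_{Q'}(F_x,Z')^2$. The costs sum to at most $2\gamma$.

Make each node of cost at least $2\gamma/m$ a group by itself. Separately for each point of $Z'$, collect its remaining nodes into groups, closing a group once its cost reaches $2\gamma/m$. There are at most $m$ singleton or closed groups, and at most $m$ unfinished ones.

For a group, let $\Delta^+$ be its scatter about its own mean. Let $\Delta^-$ be the part of the sum in Eq. 5 for $M'$ contributed by its nodes. A singleton has $\Delta^+=0$, so every group satisfies $\mathrm{Tr}(Q'\Delta^+)\le4\gamma/m$. Therefore

$$\mathrm{Tr}(B'\Delta^+)\le32\gamma\le1/4,\qquad\mathrm{Tr}(B'^2\Delta^+)\le4\gamma\tau'/m.$$

The matrices $\Delta^-$ sum to $M'$. By Eq. 8, some group has

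$$\frac{\mathrm{Tr}(B'^2\Delta^-)}{1+2\,\mathrm{Tr}(B'\Delta^-)}\ge\frac{\tau'/2}{2m+12m}=\frac{\tau'}{28m}.$$

Move its nodes into a new cell. The resulting partition has at most $n$ cells and scatter $M''\preceq M'+\Delta^+-\Delta^-$. By convexity and Lemma 8,

$$\begin{aligned}\Psi(M'')&\le\tfrac12\Psi(M'+2\Delta^+)+\tfrac12\Psi(M'-2\Delta^-)\\&\le\Psi(M')+\frac{8\gamma\tau'}m-\frac{\tau'}{28m}\\&\le4m+\left(\frac{64}{4000}-\frac1{56}\right)\frac{\tau'}m<4m.\end{aligned}$$

This is the required contradiction. Hence the original scatter matrix satisfies $\|M\|<u<448$. $\square$

### B.3 Proof of Theorem 2

Work on the graph with normalized adjacency matrix $R=\hat A^{2t}\succeq0$. Put $r=\mathrm{Tr}\,R$ and $m=\lfloor4r\rfloor$. If $N\le4000m$, use singletons.

Otherwise, let $\lambda_1,\dots,\lambda_{2m}$ be the largest eigenvalues of $R$ other than $1$, with orthonormal eigenvectors $\phi_i$. All later eigenvalues are at most $r/(2m)\le1/2$. Let $\Phi$ have columns $\phi_i/\sqrt{27(1-\lambda_i)}$, and let $F$ be the corresponding embedding. Then $\mathcal E(Q^{1/2}F)=\mathrm{Tr}\,Q/27$, so Lemma 4 supplies the hypothesis of Proposition 5. We obtain at most $16000r$ cells with $\Phi^T(I-\Pi)\Phi\preceq448I$.

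Split any vector as $f=f_0+f_1+f_2$, with $f_0$ in the top eigenspace, $f_1$ in the span of the $\phi_i$, and $f_2$ orthogonal to both. Then $(I-\Pi)f_0=0$, while

$$\|(I-\Pi)f_1\|^2\le448\cdot27\,f_1^T(I-R)f_1,\qquad\|f_2\|^2\le2f_2^T(I-R)f_2.$$

The triangle and Cauchy–Schwarz inequalities give Eq. 3, because $448\cdot27+2\le110^2$.

For $y\in[0,1]$ we have $y^K(1-y^t)\le ty^K(1-y)\le t/K$. Applying this to the eigenvalues of $\hat A^2$ gives $\|(I-\Pi)\hat A^K\|\le110\sqrt{t/K}$. The last claim follows from

$$\hat A^K-\Pi\hat A^K\Pi=(I-\Pi)\hat A^K+\Pi\hat A^K(I-\Pi).\qquad\square$$

## C Circuit details

Rectangular matrices are padded with zeros to a common register. Block encodings with separate ancillas multiply, and inverting a circuit gives the adjoint block. We call a matrix an *averaging isometry* on $p$ points if its columns are the normalized indicators of disjoint subsets of $\{0,\dots,p-1\}$.

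**Lemma 6** *The following matrices have exact block encodings.*

*(a) A permutation of $p$ points, with $O(p)$ gates.*

*(b) An averaging isometry whose subsets are consecutive intervals ordered by size, with $z$ distinct sizes, with $O(z\,\mathrm{polylog}\,p)$ gates.*

*(c) Any averaging isometry on $p$ points, with $O(p)$ gates.*

*Proof.* (a) Every Boolean function of $j$ bits has a circuit of size $O(2^j/j)$ [15]. Treating the $\lceil\log_2p\rceil$ output bits separately, the permutation and its inverse have circuits of size $O(p)$. Compute the image reversibly, erase the input using the inverse, and swap the registers [16]. Inputs outside the domain set a flag ancilla.

(b) For each size $s$, controlled on the column index $a$ lying in the corresponding range, prepare $s^{-1/2}\sum_{i<s}|i\rangle$. This state has an exact circuit of size $O(\log p)$ [17]. The map from $(a,i)$ to the $i$-th point of subset $a$, and its inverse, are integer arithmetic with $z$ cases. Apply them reversibly as in (a).

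(c) Disjoint subsets of $p$ points have at most $\sqrt{2p}$ distinct sizes. Permute rows and columns using (a), and apply (b). $\square$

**Proof of Theorem 3.** Take the partition of Theorem 2, or singletons if $t=0$. It has $n=O(\mathrm{Tr}\,\hat A^{2t})$ cells. The matrix $\hat A_c=S^T\hat A^KS$ is the normalized adjacency matrix of a graph on the cells with degrees $v_a$, and $\|\hat A^K-S\hat A_cS^T\|\le\varepsilon/2$. Put $\eta=\varepsilon/12$.

*Sparsifying.* By [4], a graph on $n$ vertices with combinatorial Laplacian $\mathcal L$ has a reweighted subgraph with $O(n/\eta^2)$ edges and Laplacian $(1-\eta)\mathcal L\preceq\mathcal L'\preceq\mathcal L$. Apply this to the coarse graph. Since $\mathcal L'_{aa}\le\mathcal L_{aa}\le v_a$, adding loops restores the degrees. The new normalized matrix $\hat A_c'$ is within $2\eta$ of $\hat A_c$.

*Factoring.* Let $P_{ab}$ be the transition probabilities of this sparse graph. Following [18], write $\hat A_c'=T^TJT$, where $T|a\rangle=\sum_b\sqrt{P_{ab}}\,|(a,b)\rangle$ and $J$ reverses each arc. Arcs are numbered consecutively.

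If $a$ has $s_a$ outgoing arcs, give arc $(a,b)$ its own set of $m_{ab}=\lceil s_aP_{ab}/\eta^2\rceil$ slots, and put $m_a=\sum_bm_{ab}$. There are $O(n/\eta^4)$ slots. Let $S_1$ and $S_2$ be the averaging isometries that group slots by $a$ and by $(a,b)$, respectively. Then $T'=S_2^TS_1$ is an isometry with entries

$$\sqrt{m_{ab}/m_a}\ge\sqrt{P_{ab}/(1+\eta^2)}.$$

Corresponding columns of $T$ and $T'$ have squared distance at most $2-2(1+\eta^2)^{-1/2}\le\eta^2$. Different columns have disjoint supports, so $\|T-T'\|\le\eta$.

*Choosing addresses.* By regularity, $S$ is an averaging isometry. Trim each cell to the largest possible size of the form $\lceil(1+\eta^2)^j\rceil$. At least a fraction $1/(1+\eta^2)$ of each cell remains, so the resulting isometry $S'$ satisfies $\|S-S'\|\le\eta$. Address the trimmed cells consecutively in order of size, with the removed nodes last. Lemma 6(b) applies with $z=O(\eta^{-2}\log N)$.

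The product $S'S_1^TS_2JS_2^TS_1S'^T$ is within $\varepsilon/2+6\eta=\varepsilon$ of $\hat A^K$, and Lemma 6 gives Eq. 4. For the version with few qubits, implement the maps in Lemma 6(a) by scanning their tables. This takes $O(p\log p)$ gates and $O(\log p)$ ancillas. $\square$

## D Lower bounds

In each construction we take the largest admissible value of the parameter $n$. The number of nodes is then within a constant factor of the allowed maximum, and we denote it by $N$.

### D.1 A bound for every depth

We show that $\Omega(N/(k+\sqrt K))$ gates are needed at a sufficiently small constant error $\varepsilon_0$.

**Construction.** Put

$$\ell=\lceil\sqrt K/k\rceil,\qquad b=(k+1)\ell,\qquad h=\lfloor3(k+1)/4\rfloor,\qquad w=\min\left\{\left\lfloor\tfrac13\tbinom h2\right\rfloor,\lceil k^2/K\rceil\right\}.$$

Then $w\ge1$, $b=\Theta(k+\sqrt K)$ and $Kw=\Theta(b^2)$. Choose three disjoint sets $E_1,E_2,E_3$, each consisting of $w$ pairs from $\{0,\dots,h-1\}$.

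Let $H$ be an ordered triple of perfect matchings on $n$ vertices, the first two forming a Hamilton cycle. We regard $H$ as a cubic multigraph. There are $(n-1)!\,(n-1)!!=n^{1.5n}e^{-O(n)}$ such triples.

Replace each edge of $H$ by a path of length $\nu\ell$, where $\nu$ is a large even constant. The resulting graph $\Gamma$ is simple and bipartite with maximum degree three, so it has a proper edge coloring with three colors. Let $\pi_c$ exchange the ends of each edge of color $c$ and fix the other vertices.

The graph $G_H$ has nodes $(a,i)$ with $a\in\Gamma$ and $0\le i\le k$. For $j\ne i$, join $(a,i)$ to $(\pi_ca,j)$ if $\{i,j\}\in E_c$, and to $(a,j)$ if the pair lies in no $E_c$. Nodes with the same $a$ form a *fiber*. Those with $i\ge h$ are *hubs*. They make up at least a quarter of their fiber and are adjacent to all of it, counting self-loops. Each edge of $\Gamma$ gives $2w$ edges between fibers. Thus $G_H$ is simple, connected and $k$-regular, with $N=\Theta(\nu nb)$ independent of $H$.

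**A smoothness inequality.** Call the vertices at positions $0,\ell,\dots,\nu\ell$ on each path *stations*. For each station $s$, independently draw a uniform node $u_s$ from the fibers at distance less than $\ell$ from $s$. Each of these sets has between $b$ and $3b$ nodes, and a node lies in at most two of them.

For a vector-valued function $f$ on the nodes, let $\bar f$ be its average over each fiber. Using the unweighted inner product, define

$$\mathcal Q_K(f)=\langle f,(I-\hat A^K)f\rangle,\qquad\mathcal D(f)=\sum_{s,s'\text{ consecutive}}\mathbb E\,|f(u_s)-f(u_{s'})|^2.$$

**Lemma 7** *We have $\|f-\bar f\|^2+b\,\mathcal D(f)=O(\mathcal Q_K(f))$, with a constant independent of $\nu$.*

*Proof.* It suffices to treat scalar $f$. Denote the left side by $\mathcal H(f)$. Each station has at most three neighboring stations, so $b\,\mathcal D(f)\le12\|f\|^2$ and $\mathcal H(f)\le13\|f\|^2$.

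Next, $\mathcal Q_1(f)=(k+1)^{-1}\sum_{\text{edges }uv}(f_u-f_v)^2$. Comparing each node with the hubs of its fiber gives $\|f-\bar f\|^2\le8\mathcal Q_1(f)$. Therefore

$$\frac{2w}{k+1}\sum_{aa'\in E(\Gamma)}(\bar f_a-\bar f_{a'})^2=\mathcal Q_1(\bar f)\le2\mathcal Q_1(f)+4\|f-\bar f\|^2\le34\mathcal Q_1(f).$$

The fibers sampled at consecutive stations are joined by a path of length at most $3\ell$, and each edge of $\Gamma$ is used by $O(1)$ pairs of stations. Cauchy–Schwarz along these paths gives $b\,\mathcal D(\bar f)=O(b^2/w)\,\mathcal Q_1(f)$. Combined with $b\,\mathcal D(f-\bar f)\le12\|f-\bar f\|^2$, this yields $\mathcal H(f)=O(K)\,\mathcal Q_1(f)$.

We also need to keep the spectrum away from $-1$. For a node $u$ and hubs $v,v'$ in its fiber,

$$4f_u^2\le3\left[(f_u+f_v)^2+(f_u+f_{v'})^2+(f_v+f_{v'})^2\right].$$

Average over $v,v'$ and sum over $u$. The result is

$$4\|f\|^2\le\frac{72}{k+1}\sum_{u,v}\tilde A_{uv}(f_u+f_v)^2=144\langle f,(I+\hat A)f\rangle,$$

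so every eigenvalue is at least $-35/36$.

Now split $f=f_1+f_2$, where $f_1$ is the spectral component with $\lambda\ge1-1/K$. On that component, $1-\lambda^K\ge K(1-\lambda)/2$. On the other, $1-\lambda^K\ge1/36$. Hence

$$\mathcal H(f)\le2\mathcal H(f_1)+2\mathcal H(f_2)=O\!\left(K\mathcal Q_1(f_1)+\|f_2\|^2\right)=O(\mathcal Q_K(f)).\qquad\square$$

**Graphs sharing a circuit.** Define unit vectors $\Lambda_x\in\mathbb R^n$ on $G_H$ as follows. On the fiber at position $j$ of a path from $p$ to $p'$, set

$$\Lambda_x=\cos\frac{\pi j}{2\nu\ell}\,e_p+\sin\frac{\pi j}{2\nu\ell}\,e_{p'}.$$

Then $\mathcal Q_K(\Lambda)\le K\mathcal Q_1(\Lambda)=O(Kwn/(\nu b))=O(N/\nu^2)$. The *tag* of $x$ is the index of a largest coordinate of $\Lambda_x$. Each tag belongs to $O(\nu b)$ nodes. If $|\Lambda_x-\Lambda_y|^2<2$, the supports intersect, so the tags are within distance two in $H$.

Suppose the $K$-layer matrices of $G_H$ and $G_{H'}$, under some addressings, are both within $2\varepsilon_0$ of the same matrix. Let $\iota:G_{H'}\to G_H$ match equal addresses, and put $f=\Lambda\circ\iota$. On $G_{H'}$ we have $\mathcal Q_K(f)\le O(N/\nu^2)+4\varepsilon_0N$. Fixing $\nu$ large enough and $\varepsilon_0\le\nu^{-2}$, Lemma 7 gives

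$$\mathcal D(f)\le n/100,\qquad\|f-\bar f\|^2\le N/100. \tag{9}$$

For a vertex $p$ of $H'$, let $\varphi(p)$ be the tag of $\iota(u_p)$. Call a pair $p\ne p'$ *near* if $\mathrm{dist}_H(\varphi(p),\varphi(p'))\le2\nu$. An edge of $H'$ that is not near contains consecutive stations with $|f(u_s)-f(u_{s'})|^2\ge2$. The expected number of such edges is at most $n/200$.

The nodes $u_p$ are drawn independently from disjoint sets of size at least $b$. Only $O(b)$ nodes have their tag within distance $2\nu$ of a given tag. So the expected number of near pairs is $O(n)$. By Markov's inequality, some outcome $\varphi$ has $O(n)$ near pairs and at most $n/50$ edges that are not near.

Given $H$, we can thus specify $H'$ by giving $\varphi$, the matchings containing each near pair, and the remaining edges. This leaves at most

$$n^n\cdot8^{O(n)}\cdot(3n^2)^{n/50}=n^{1.04n}e^{O(n)}$$

possibilities. By Lemma 10, the blocks of circuits with $\lfloor n/50\rfloor$ gates are within $\varepsilon_0$ of a set of $n^{0.36n}e^{O(n)}$ matrices. These circuits serve at most $n^{1.4n}e^{O(n)}$ triples, which is too few for large $n$. Some $G_H$ therefore needs $\Omega(n)=\Omega(N/(k+\sqrt K))$ gates under every addressing.

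### D.2 Prescribed addresses

Fix $H'=H$ and take two addressings that share an approximating matrix, so that Eq. 9 holds. For $u=(a,i)$ with $i\ge1$, put $u^-=(a,i-1)$. There are at least $3N/4$ such nodes, and

$$\sum_u|f_u-f_{u^-}|^2\le4\|f-\bar f\|^2\le N/25.$$

For at least $N/2$ nodes, the tag of $\iota(u)$ is therefore within distance two of that of $\iota(u^-)$. This leaves $O(N/n)$ choices for $\iota(u)$ once $\iota(u^-)$ is known. The number of possible $\iota$ is at most $2^NN^N(O(1)/n)^{N/2}$.

Covering all $N!$ addressings thus takes $(\Omega(n))^{N/2}$ matrices. Since $n\ge\sqrt N$ for large enough $c_3$, Lemma 10 shows that some addressing needs $\Omega(N)$ gates.

### D.3 Below the threshold

Put $\kappa=1.3\cdot10^6$ and $c_1=1/(40\kappa)$, and require $\varepsilon_0\le1/(2\kappa)$. We show that $K\le c_1\varepsilon^{-2}$ forces $\Omega(\varepsilon^2N)$ gates. If $k<\varepsilon^{-2}$, this follows from Section D.1.

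Otherwise, let $q$ be the least even integer with $q\ge\kappa\varepsilon^2(k+1)$. Then $q\ge\kappa$, and $\delta=q/(k+1)$ satisfies $\delta\le2\kappa\varepsilon^2\le\varepsilon$ and $2K\delta\le0.1$.

**Construction.** Take $n$ left and $n$ right *communities*, each initially a clique on $k+1$ nodes. Mark $\lfloor k/2\rfloor$ nodes in each left community and $\lceil k/2\rceil$ in each right community as *ports*. The others are hubs. Delete a $q$-regular circulant graph from the ports of each community.

Let $\sigma_1,\dots,\sigma_q$ be permutations of $\{1,\dots,n\}$, with $\sigma_1$ the identity and $\sigma_2$ a fixed $n$-cycle. For each $(i,j)$, add a *bridge* node adjacent to all ports of left community $i$ and right community $\sigma_j(i)$. Each of the $(n!)^{q-2}$ tuples gives a simple connected $k$-regular graph with $N=n(2k+2+q)$.

**Decoding.** The matrix $\tilde A$ is the sum of $2n$ all-ones blocks, a port–bridge matrix of rank at most $4n$, and a remainder of norm at most $q$. Hence $R=\hat A^{2K}$ has at most $6n$ singular values above $\varepsilon$.

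Suppose a contraction $W_0$ is within $2\varepsilon$ of $\hat A^K$, and fix a best rank-$6n$ approximation $Z$ of $W_0^2$. Then $\|W_0^2-R\|\le4\varepsilon$ and $\|W_0^2-Z\|\le5\varepsilon$, so $\|Z-R\|\le9\varepsilon$.

Hubs in the same community have identical columns in $R$. The hub columns of $Z-R$ thus form a matrix of rank at most $8n$ and squared Frobenius norm at most $648n\varepsilon^2$. Each community $a$ has at least $(k+1)/2$ hubs, so we can choose one, $y_a$, in each with

$$\sum_a\sum_x|Z_{xy_a}-R_{xy_a}|^2\le\frac{1296\,n\varepsilon^2}{k+1}. \tag{10}$$

The number $(k+1)R_{xy_a}$ is the probability that the walk from $x$ lies in community $a$ after $2K-1$ steps. From a bridge, the first step enters each of its two communities with probability at least $0.45$. Each later step leaves with probability at most $\delta$. Both of these communities therefore receive probability at least $0.4$, and every other one at most $0.2$.

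Consequently, the two largest numbers $\mathrm{Re}\,Z_{xy_a}$ identify the communities of bridge $x$, unless one of its entries has error at least $0.1/(k+1)$. By Eq. 10, there are at most $129600\,\varepsilon^2n(k+1)\le qn/10$ such bridges.

**Counting.** Given $W_0$ and the $2n$ addresses $y_a$, this rule produces at most $N$ pairs of communities. They include $(i,\sigma_j(i))$ for all but $qn/10$ choices of $(i,j)$. If $m_i$ listed pairs have left community $i$, then $\prod_i(1+m_i)\le(1+N/n)^n$. Choosing the addresses, the exceptional bridges, their ends, and the ends of the other bridges, we find that $W_0$ serves at most

$$N^{2n}\cdot2^{qn}\cdot n^{qn/10}\cdot(1+N/n)^{qn}$$

tuples. For large enough $c_3$, we have $N\le n^{1.1}$ and $2(1+N/n)\le n^{0.1}$, so this is at most $n^{(2.2+0.2q)n}$.

Likewise, Lemma 10 gives at most $n^{0.2qn}$ matrices $W_0$ for circuits with $\lfloor qn/100\rfloor$ gates. There are at least $n^{0.9(q-2)n}$ tuples, and $0.9(q-2)>2.2+0.4q$. Some graph therefore needs $\Omega(qn)=\Omega(\varepsilon^2N)$ gates under every addressing.

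### D.4 Proof of Theorem 1

Sections D.1–D.3 give the three lower bounds. Since $\mathrm{Tr}\,\hat A^{2t}\le N$, Theorem 3 gives $O_\varepsilon(N)$ gates at every depth. Converting to a prescribed addressing adds $O(N)$ gates by Lemma 6(a).

With $c_2=440^2$, the condition $K\ge c_2\varepsilon^{-2}$ gives $t\ge1$. Lemma 9 then yields $\mathrm{Tr}\,\hat A^{2t}=O(1+N/(k+\varepsilon\sqrt K))$. The additive terms are absorbed because $N/(k+\sqrt K)\ge\sqrt N$. $\square$

## E Helper lemmas

### E.1 Updating the barrier

**Lemma 8** *Let $M\prec I$, $B=(I-M)^{-1}$, $\Delta\succeq0$ and $s=\mathrm{Tr}(B\Delta)$. Then*

$$\Psi(M-\Delta)\le\Psi(M)-\frac{\mathrm{Tr}(B^2\Delta)}{1+s}.$$

*If $s<1$, then $M+\Delta\prec I$, $(I-M-\Delta)^{-1}\preceq B/(1-s)$, and*

$$\Psi(M+\Delta)\le\Psi(M)+\frac{\mathrm{Tr}(B^2\Delta)}{1-s}.$$

*Proof.* Put $E=B^{1/2}\Delta B^{1/2}$, so that $0\preceq E\preceq sI$ and $(I-M\pm\Delta)^{-1}=B^{1/2}(I\pm E)^{-1}B^{1/2}$. The claims follow from $(I+E)^{-1}\preceq I-E/(1+s)$ and, for $s<1$, from $(I-E)^{-1}\preceq I+E/(1-s)\preceq I/(1-s)$. $\square$

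### E.2 Stable rank of regular graphs

**Lemma 9** *For a simple connected $k$-regular graph and $t\ge1$, $\mathrm{Tr}\,\hat A^{2t}=O(1+N/(k+\sqrt t))$.*

*Proof.* First, $\mathrm{Tr}\,\hat A^{2t}\le\mathrm{Tr}\,\hat A^2=N/(k+1)$. Next, Theorem 1.3 of [19] states that the $j$-th smallest eigenvalue of $(I-A/k)/2$ is at least $(j-1)^2/(200N^2)$. The same bound holds for $I-\hat A\succeq(I-A/k)/2$. Since $\hat A$ has nonnegative entries, $\mathrm{Tr}\,\hat A^{2t-1}\ge0$. Therefore

$$\mathrm{Tr}\,\hat A^{2t}\le\sum_\lambda|\lambda|^{2t-1}\le2\sum_{\lambda>0}\lambda^{2t-1}\le2\sum_{j\ge0}e^{-tj^2/(200N^2)}=O(1+N/\sqrt t).$$

Taking the smaller of the two bounds completes the proof. $\square$

### E.3 Counting circuits

**Lemma 10** *For $g\ge\log_2N$ and $0<\varepsilon<1$, there is a set of $(O(g/\varepsilon))^{18g}$ contractions such that the block of every circuit with at most $g$ gates is within $\varepsilon$ of one of them.*

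*Proof.* Pad the circuit with identity gates. At most $2g$ ancillas are touched, so each gate has $O(g^2)$ possible positions. The group $U(4)$ has dimension $16$, and hence an $(\varepsilon/g)$-net of size $(O(g/\varepsilon))^{16}$. Rounding every gate to this net changes the circuit, and so its block, by at most $\varepsilon$. $\square$
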